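\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{\bf Definition}
\newenvironment{definition}{\begin{defin}\rm}{\end{defin}}
\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\diamond$\medskip}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\ga}{\mathrm{Ga}}
\newcommand{\be}{\mathrm{Be}}
\newcommand{\dir}{\mathrm{Dir}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Consistency of the Projected P\'olya Tree\\ at Every Density, with a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
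The radial projection of a P\'olya tree is a nonparametric prior for circular and directional data. With Dirichlet parameters $\alpha\rho(m)$ at level $m$, its posterior is known to be weakly consistent if $\sum_m\rho(m)^{-1/2}<\infty$ and the true density has finite Kullback--Leibler divergence from the centring one. In this article we remove the Kullback--Leibler condition and show that weak consistency holds as soon as $\rho$ is bounded away from zero. For a normal centring measure and nondecreasing $\rho$, we prove that the posterior is consistent in total variation at every density if and only if $\sup_m\alpha\rho(m)$ exceeds an explicit constant, approximately $0.283$ on the circle. The results hold on spheres of any dimension, and the consistency statements extend to finite trees of growing depth.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Observations such as wind directions or times of the day are points on a circle, and more general directions are points on the unit sphere $\mathbb{S}^{d-1}$ of $\mathbb{R}^d$. A convenient way to model them is to treat each observation as the direction of a random vector whose length has not been recorded \citep[e.g.][]{mardia}. \cite{nieto} gave the distribution of this vector a bivariate P\'olya tree prior, with Dirichlet parameters $\alpha\rho(m)$ at level $m$, and called the resulting model the \textit{projected P\'olya tree}. \cite{nieto22} extended it to higher dimensions.

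Proposition 1 of \cite{nieto} states that the posterior is weakly consistent when $\sum_m\rho(m)^{-1/2}<\infty$ and the true density has finite Kullback--Leibler divergence from the centring density. For the usual choice $\rho(m)=m^\delta$ this requires $\delta>2$, which leaves out the value $\delta=1.1$ used in their applications. Moreover, weak consistency does not imply that the density is recovered.

More is known when the sample from the tree is observed directly. The Kullback--Leibler support was studied by \cite{ghosal99}; see also \citet[Chapter 7]{gvdv}. Hellinger consistency was obtained by \cite{barron} for $\rho(m)=8^m$ and by \cite{walker} for $\delta>3$, and \cite{correa} consider consistency in Kullback--Leibler divergence. These results work within the condition $\sum_m1/\rho(m)<\infty$ of \cite{kraft}, which gives the tree a density, and they restrict the true density. For H\"older densities, \cite{castillo} derived contraction rates, which \cite{shenoy} carried over to a linear model whose latent variables can be estimated accurately. In the projected model the data do not identify the latent lengths. For other directional priors, of sieve type, strong consistency was proved by \cite{binette}.

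In this work we prove the following (Proposition \ref{prop:main}). Let $d\ge2$, let $\inf_m\rho(m)>0$, and let the true distribution be absolutely continuous with respect to the projected centring measure, but otherwise arbitrary. Then the posterior is weakly consistent. It is consistent in total variation if $\sum_m1/\rho(m)<\infty$. If the centring marginals are log-concave, for instance normal, it is enough for this that
\[
\liminf_{m\to\infty}\alpha\rho(m)>a_*,\qquad\mbox{where}\quad \psi(2^da_*+1)-\psi(a_*+1)=(d-1)\log2
\]
and $\psi$ is the digamma function. The constant is sharp, since consistency in total variation fails at every density when $\alpha\rho(m)\le a_*$ for all large $m$. Thus, for the normal model with $\rho(m)=m^\delta$, we pass from weak to strong consistency, from $\delta>2$ to $\delta>0$, and from densities of finite divergence to all densities.

The main tool is an inequality for the marginal likelihood, which allows us to set aside any small fraction of the observations at a small exponential cost. It takes the place of the Kullback--Leibler condition in the testing method of \cite{schwartz} and in the sieve method of \cite{barron}. The threshold has its origin in the geometry of multiplicative cascades, where absolute continuity of projections is governed by dimension; see \cite{barral} for orthogonal projections of planar cascades, and \cite{shmerkin} for martingale methods. The use of moments of order close to one and of size biasing in Section \ref{sec:density} is borrowed from that theory \citep{kahane}.

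Section \ref{sec:pt} describes the tree and proves the inequality. Section \ref{sec:model} defines the projection and studies when it has a density. Posterior consistency is established in Section \ref{sec:post}, and Section \ref{sec:concl} lists some questions that remain open.

We use the following notation. The gamma, beta and Dirichlet distributions are $\ga$, $\be$ and $\dir$. The total variation norm $\|\cdot\|$ is normalised to equal the $L^1$ norm for densities, and $\sigma$ is surface measure on $\mathbb{S}^{d-1}$. For $S\subset\{1,\ldots,n\}$ and $\bx=(x_1,\ldots,x_n)$ we write $\bx_S=(x_i)_{i\in S}$. We set $\HH(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$, and recall that for $\gamma\le1/2$ there are at most $e^{n\HH(\gamma)}$ sets $S$ with $|S|\le\gamma n$. The letters $c$ and $C$ denote positive constants.

\section{P\'olya tree}
\label{sec:pt}

Fix $d\ge2$ and put $K=2^d$. The centring measure $F_0$ on $\mathbb{R}^d$ is a product of absolutely continuous distributions $F_{01},\ldots,F_{0d}$, and has density $f_0$. A \textit{cell} of level $m\ge0$ is a product of $d$ intervals, the $i$th of which lies between two consecutive quantiles $F_{0i}^{-1}((j-1)2^{-m})$ and $F_{0i}^{-1}(j2^{-m})$, with $F_{0i}^{-1}(0)=-\infty$ and $F_{0i}^{-1}(1)=\infty$. The cells of level $m$ partition $\mathbb{R}^d$ into sets of $F_0$-probability $K^{-m}$, and $B_m(x)$ denotes the one that contains $x$. Every cell $B$ has $K$ children $B^1,\ldots,B^K$ at the next level.

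\begin{definition}
\citep{lavine,nieto}. Let $a_m=\alpha\rho(m)$ for $m\ge1$. A random probability measure $F$ is a P\'olya tree centred on $F_0$ if the branching vectors $(Y_{B^1},\ldots,Y_{B^K})$, where $Y_{B^i}=F(B^i\mid B)$, are independent, with distribution $\dir(a_m,\ldots,a_m)$ when $B$ has level $m-1$.
\end{definition}

Throughout the article we assume that
\begin{equation}
\label{eq:a0}
a_0:=\inf_{m\ge1}a_m>0.
\end{equation}
We write $\P$ and $\E$ for probability and expectation under the Bayesian model, so that $\E F=F_0$. The finite tree $F_M$ is the conditional mean of $F$ given the first $M$ levels. Its density with respect to $F_0$ is
\[
W_M(x)=\prod_{m=1}^MKY_{B_m(x)}.
\]
Similarly, $F^B=F(\cdot\mid B)$ is a P\'olya tree centred on $F_0(\cdot\mid B)$, and $F^B_L$ denotes this tree stopped $L$ levels below $B$. For different components $Y,Y'$ of a $\dir(a,\ldots,a)$ vector,
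\begin{equation}
\label{eq:second}
\E(KY)=1,\qquad \E\{(KY)^2\}=\frac{K(a+1)}{Ka+1}\le1+\frac1a,\qquad \E(K^2YY')\le1.
\end{equation}

Let $X_1,\ldots,X_n$ be a sample from $F$. By conjugacy, the branching vectors remain independent and Dirichlet given the sample, with each parameter increased by the number of points in the corresponding cell. Define
\[
p_M(\bx)=\E\prod_{i=1}^nW_M(x_i).
\]
If the $x_i$ lie in different cells of level $M$, then $p_{M'}(\bx)=p_M(\bx)>0$ for all $M'\ge M$, by independence of the subtrees. We call this common value $p(\bx)$, and put $p(\bx)=0$ if there is no such $M$. On a product of different cells of level $M$, the marginal law of the sample has density $p_M$ with respect to $F_0^n$. Two sample points share a cell of level $M$ with probability $\prod_{m\le M}(a_m+1)/(Ka_m+1)$, which tends to zero by \eqref{eq:a0}. Hence $p$ is the marginal density of the sample with respect to $F_0^n$.

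The next result compares a sample with two complementary subsamples.

\begin{lemma}
\label{lem:split}
For all $M$, $\bx$ and $S\subset\{1,\ldots,n\}$, with $k=|S|$,
\[
p_M(\bx)\ge e^{-2k/a_0}\binom nk^{-1}p_M(\bx_S)\,p_M(\bx_{S^c}).
\]
\end{lemma}
\begin{proof}
For $A>0$ and integers $u,b\ge0$ let
\begin{align*}
r_A(u,b)&=\frac{\Gamma(A+u+b)\Gamma(A)}{\Gamma(A+u)\Gamma(A+b)}=\prod_{i=0}^{u-1}\prod_{j=0}^{b-1}\left(1+\frac1{A+i+j}\right),\\
w(u,b)&=\sum_{i=0}^{u-1}\sum_{j=0}^{b-1}\frac1{(i+j+1)(i+j+2)}\le\sum_{j=1}^b\frac1j.
\end{align*}
Note that $r_A$ is nonincreasing in $A$ and that $r_1(u,b)=\binom{u+b}b$. Let $u_B$ and $b_B$ count the points of $\bx_{S^c}$ and of $\bx_S$ in $B$, and abbreviate $r_A(B)=r_A(u_B,b_B)$ and $w(B)=w(u_B,b_B)$. By the formula for Dirichlet moments, $p_M(\bx)/\{p_M(\bx_S)p_M(\bx_{S^c})\}$ is the product, over the cells $B$ of level less than $M$, of $\prod_ir_a(B^i)/r_{Ka}(B)$, where $a$ is the parameter of the branching vector of $B$. Let $B^+$ be a child of $B$ with the largest count $b_{B^i}$. We claim that
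\begin{equation}
\label{eq:node}
\frac{\prod_ir_a(B^i)}{r_{Ka}(B)}\ \ge\ \frac{\prod_ir_1(B^i)}{r_1(B)}\,\exp\left\{-\frac{w(B)-w(B^+)}{a_0}\right\}.
\end{equation}
The exponential is at most one. If $1/K\le a\le1$, the claim follows from $r_a\ge r_1\ge r_{Ka}$.

Suppose that $a<1/K$, and put $A=Ka\in[a_0,1)$. The ratio $r_A/r_1$ is a double product whose factor with $i+j=s$ is
\[
1+\frac{1-A}{(A+s)(s+2)}\in\left[1,\ \exp\left\{\frac1{a_0(s+1)(s+2)}\right\}\right].
\]
Therefore $(r_A/r_1)(B)\le(r_A/r_1)(B^+)\exp[\{w(B)-w(B^+)\}/a_0]$. Since $r_a\ge r_A\ge r_1$, we also have $(r_A/r_1)(B^+)\le\prod_i(r_a/r_1)(B^i)$, and \eqref{eq:node} follows.

Suppose now that $a>1$. For $s\ge0$,
\[
\frac{r_1(u,b)}{r_{1+s}(u,b)}=\prod_{j=1}^b\{1+\chi(s,u,j)\},\qquad \chi(s,u,j)=\frac{su}{j(s+u+j)}.
\]
The function $\chi$ is nondecreasing in $s$ and $u$, and nonincreasing in $j$. It suffices to prove
\begin{equation}
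\label{eq:match}
\prod_{i=1}^K\prod_{j=1}^{b_{B^i}}\{1+\chi(a-1,u_{B^i},j)\}\le\prod_{l=1}^{b_B}\{1+\chi(Ka-1,u_B,l)\}.
\end{equation}
For $t>0$, the inequality $\chi(s,u,j)\ge t$ is equivalent to
\[
s\ge tj,\qquad u\ge tj,\qquad \sqrt{(s-tj)(u-tj)}\ge j\sqrt{t+t^2}.
\]
The geometric mean is superadditive, so the set of triples $(s,u,j)$ that satisfy it is closed under addition. Both sides of \eqref{eq:match} have $b_B$ factors. Let $1+t$ be the $l$th largest factor on the left, and assume $t>0$. Let $j_i$ be the number of factors of the $i$th child that are at least $1+t$, so that $\sum_ij_i\ge l$. Adding the triples $(a-1,u_{B^i},j_i)$ with $j_i\ge1$, and using the monotonicity of $\chi$, we get $\chi(Ka-1,u_B,l)\ge t$. The same bound is trivial if $t=0$. This proves \eqref{eq:match}, and hence \eqref{eq:node} in all cases.

We now multiply \eqref{eq:node} over the cells of level less than $M$. The terms in $r_1$ telescope to at least $\binom nk^{-1}$. As in the heavy path decomposition of \cite{sleator}, the links $B\to B^+$ divide the cells of level at most $M$ into chains. The sum of $w(B)-w(B^+)$ along a chain is at most the value of $w$ at its first cell. If the first cell has $b_B\ge j$, then the last cell of the chain with $b_B\ge j$ has no descendant with this property up to level $M$. These last cells are disjoint, so there are at most $k/j$ such chains. Consequently $\sum_B\{w(B)-w(B^+)\}\le\sum_{j\ge1}k/j^2\le2k$.
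\end{proof}

\section{Main model}
\label{sec:model}

\subsection{Projected tree}

Let $T(x)=x/|x|$; the origin is a null set for $F_0$, and almost surely for $F$, and will be ignored. The projected P\'olya tree is $G=F\circ T^{-1}$. We denote the projections of $F_0$, $F_M$, $F^B$ and $F^B_L$ by $G_0$, $G_M$, $G^B$ and $G^B_L$. The finite tree $G_M$ has density
\[
\int_0^\infty W_M(r\theta)f_0(r\theta)\,r^{d-1}\,dr
\]
with respect to $\sigma$. For $d=2$ this is the density of \cite{nieto}.

Let $\nu_\theta$ be the conditional distribution of $X\sim F_0$ given $T(X)=\theta$. It is carried by a ray, along which its density is proportional to $f_0(r\theta)r^{d-1}$. The directions $\Theta_i=T(X_i)$ have marginal density
\[
\LL(\bt)=\int p(\bx)\prod_{i=1}^n\nu_{\theta_i}(dx_i)
\]
with respect to $G_0^n$, where $\LL=1$ for an empty sample. This density is positive and finite almost everywhere. The posterior $\P(\cdot\mid\bt)$, that is, the conditional law of $G$ given the directions, is therefore determined for $G_0^n$-almost every $\bt$. It is given by the usual Bayes formula when $G$ has a density almost surely. Letting $M\to\infty$ in Lemma \ref{lem:split} and integrating, we obtain, for almost every $\bt$ and all $S$,
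\begin{equation}
\label{eq:split}
\LL(\bt)\ge e^{-2|S|/a_0}\binom n{|S|}^{-1}\LL(\bt_S)\,\LL(\bt_{S^c}).
\end{equation}

We will also need to know how the cells meet the rays.

\begin{lemma}
\label{lem:geom}
Let $\Omega_C$ be the set of $x$ such that, for all $j\ge0$,
\[
\mathrm{diam}\,T(B_j(x))\le C2^{-j}\qquad\mbox{and}\qquad \nu_{T(x)}(B_j(x))\le C2^{-j}.
\]
Then $F_0(\Omega_C)\to1$ as $C\to\infty$.
\end{lemma}
\begin{proof}
For $F_0$-almost every $x$, each distribution function $F_{0i}$ has a positive derivative at the $i$th coordinate of $x$. It increases by $2^{-j}$ along the $i$th side of $B_j(x)$, so $\mathrm{diam}\,B_j(x)=O(2^{-j})$ as $j\to\infty$. The map $T$ is Lipschitz near $x$. Also, $\nu_\theta$-almost every point is a Lebesgue point of the density of $\nu_\theta$ on its ray, and a ball of radius $t$ around such a point has $\nu_\theta$-measure $O(t)$. Both quantities in the statement are thus $O(2^{-j})$ for almost every $x$, and both are at most $2$ for every $j$.
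\end{proof}

\subsection{Existence of a density}
\label{sec:density}

For $u\ge1$ define
\[
\Lambda_u(a)=\log K+\psi(a+u)-\psi(Ka+u)=\frac1K\sum_{i=0}^{K-1}\left\{\psi(a+u)-\psi\left(a+\frac{u+i}K\right)\right\},
\]
where the second equality is Gauss's multiplication formula. Since $\psi$ is strictly concave and $(u+i)/K\le u$, with strict inequality for $i=0$, the function $\Lambda_u$ decreases strictly from $\log K$ to $0$ on $(0,\infty)$. There is thus a unique $a_*>0$ with
\begin{equation}
\label{eq:astar}
\Lambda_1(a_*)=\log2.
\end{equation}
This is the constant of Section \ref{sec:intro}, and for $d=2$ it is approximately $0.283$. The formula for beta moments gives
\begin{equation}
\label{eq:moment}
\E\{(KY)^s\}=\exp\left\{\int_1^s\Lambda_u(a)\,du\right\},\qquad Y\sim\be(a,(K-1)a),\quad s\ge1.
\end{equation}

We consider two alternative conditions:
\begin{enumerate}
\item[(A)] $\sum_m1/a_m<\infty$.
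\item[(B)] The marginals of $F_0$ have log-concave densities, and $\liminf_ma_m>a_*$.
\end{enumerate}
The data say nothing about the latent lengths, so the posterior may place mass near the origin or far in the tails. For this reason we need an approximation that is uniform over all cells.

\begin{proposition}
\label{prop:density}
Under (A) or (B),
\begin{equation}
\label{eq:unif}
\lim_{L\to\infty}\ \sup_B\ \E\|G^B-G^B_L\|=0.
\end{equation}
In particular, $G$ almost surely has a density, which is the limit in mean $L^1$ distance of the densities of $G_M$.
\end{proposition}
\begin{proof}
By martingale convergence, $G^B_j(D)\to G^B(D)$ almost surely for every Borel set $D$. The norm is a supremum over a countable algebra of sets, so Fatou's lemma gives
\begin{equation}
\label{eq:fatou}
\E\|G^B-G^B_L\|\le\liminf_{j\to\infty}\E\|G^B_j-G^B_L\|.
\end{equation}
Projection does not increase the norm. By \eqref{eq:second} and the independence of the levels, the right side is therefore at most $\{\prod_{m>L}(1+1/a_m)-1\}^{1/2}$. This proves \eqref{eq:unif} under (A).

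Assume (B). Choose $a'\in(a_*,\liminf_ma_m)$, and then $0<\beta'<\beta<1$ and $s\in(1,2]$ such that $\Lambda_u(a')\le\beta'\log2$ for $1\le u\le s$. Fix a cell $B$, and let $R$ range over the cells $j\ge1$ levels below it. In the rest of the proof, constants do not depend on $B$ or $j$. Only finitely many levels have $a_m<a'$, so by \eqref{eq:moment} the variables $W_R=K^jF^B(R)$ satisfy
\begin{equation}
\label{eq:Ws}
\E(W_R^s)\le C2^{\beta'(s-1)j}.
\end{equation}
Let $\mu=F_0(\cdot\mid B)$, whose projection is $G^B_0$, and let $\mu_\theta$ be its conditional distribution given the direction $\theta$. Call $R$ \textit{heavy} for $\theta$ if $\mu_\theta(R)>2^{-\beta j}$. We first show that
\begin{equation}
\label{eq:heavy}
\int\sum_{R\ \mathrm{heavy}}\mu_\theta(R)\,G^B_0(d\theta)\le Cj^{d-1}\tau,\qquad\tau=2^{-(1-\beta)j/2}.
\end{equation}

The marginals of $\mu$ are log-concave. Apply an increasing affine map to each coordinate so that each marginal has median zero and density one at zero. Rays from the origin become rays from some point $o$, and the left side of \eqref{eq:heavy} is unchanged if directions are now taken from $o$. For a marginal with density $\phi$ and distribution function $\Phi$, the function $I=\phi\circ\Phi^{-1}$ is concave on $(0,1)$, because its derivative is $(\log\phi)'\circ\Phi^{-1}$ \citep[see][]{bobkov}. As $I>0$ and $I(1/2)=1$,
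\[
2\min(u,1-u)\le I(u)\le2,\qquad (\Phi^{-1})'=1/I.
\]
In particular, the density of $\mu$ is at most $2^d$. Call $R$ \textit{inner} if each of its sides lies between the quantiles of orders $\tau$ and $1-\tau$. The other cells have total mass at most $4d\tau$. An inner cell has diameter at most $d2^{-j}/\tau$, and lies in the ball with centre zero and radius $\varrho=dj$.

Let $g$ be the density, with respect to $\sigma$, of the direction seen from $o$. Integrating in polar coordinates around $o$ gives, for inner $R$,
\[
g(\theta)\mu_\theta(R)\le2^d(|o|+\varrho)^{d-1}d2^{-j}/\tau.
\]
Hence, if some inner cell is heavy for $\theta$, then $g(\theta)\le C(|o|+\varrho)^{d-1}\tau$ and the ray meets the ball. The directions whose rays meet the ball have surface measure at most $C\{\varrho/(|o|+\varrho)\}^{d-1}$. Indeed, this is trivial for $|o|\le2\varrho$, and otherwise they form a cap of angular radius $\arcsin(\varrho/|o|)$. The directions with a heavy inner cell thus have probability at most $C\varrho^{d-1}\tau$, which proves \eqref{eq:heavy}.

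Return to the original coordinates. The density of $G^B_{j+1}-G^B_j$ with respect to $G^B_0$ is
\[
\sum_RW_R\,\mu_\theta(R)\,\xi_R(\theta),\qquad \xi_R(\theta)=\sum_{i=1}^K(KY_{R^i}-1)\mu_\theta(R^i\mid R).
\]
For fixed $\theta$, the $\xi_R(\theta)$ are independent, centred, bounded by $K$, and independent of the $W_R$. By \eqref{eq:heavy}, the heavy cells contribute at most $Cj^{d-1}\tau$ to the expected norm. For the sum $\sum'$ over the remaining cells, conditioning on the $W_R$ and using \eqref{eq:Ws} gives
\begin{align*}
\E\left|{\sum}'W_R\mu_\theta(R)\xi_R(\theta)\right|
&\le K\,\E\left[\left\{{\sum}'W_R^2\mu_\theta(R)^2\right\}^{1/2}\right]\\
&\le K\left\{{\sum}'\E(W_R^s)\mu_\theta(R)^s\right\}^{1/s}\le C2^{-(\beta-\beta')(1-1/s)j}.
\end{align*}
The middle step uses $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^s}$ and Jensen's inequality. Thus $\sup_B\E\|G^B_{j+1}-G^B_j\|$ is summable in $j$, and \eqref{eq:unif} follows from \eqref{eq:fatou}. The last assertion is the case $B=\mathbb{R}^d$.
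\end{proof}

At the threshold and below it there is no density, whatever the centring measure.

\begin{proposition}
\label{prop:singular}
If $a_m\le a_*$ for all large $m$, then $G$ is almost surely singular with respect to $\sigma$.
\end{proposition}
\begin{proof}
Draw $X$ from $F$. By conjugacy and symmetry, the variables $Y_{B_m(X)}$ are independent with distributions $\be(a_m+1,(K-1)a_m)$. Therefore
\[
Z_j=\log\{2^{(d-1)j}F(B_j(X))\}=\sum_{m=1}^j\log\{KY_{B_m(X)}/2\}
\]
has independent increments. Their means are $\Lambda_1(a_m)-\log2$, which are nonnegative for large $m$. Since the $a_m$ lie in a compact subset of $(0,\infty)$, the increments have bounded third absolute moments and variances bounded away from zero. Lyapunov's central limit theorem gives $\liminf_j\P(Z_j>t)\ge1/2$ for every $t$. Hence $\limsup_jZ_j=\infty$ with probability at least $1/2$, and so with probability one by Kolmogorov's zero--one law.

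The marginal law of $X$ is $F_0$. By Lemma \ref{lem:geom}, almost surely $T(B_j(X))$ lies within distance $O(2^{-j})$ of $T(X)$. It follows that $G$ is almost surely carried by the set of $\theta$ such that
\[
\limsup_{t\downarrow0}\ t^{-(d-1)}G\{\theta':|\theta'-\theta|\le t\}=\infty.
\]
This set is $\sigma$-null by the differentiation theorem for measures.
\end{proof}

\section{Posterior inference}
\label{sec:post}

Suppose now that the data $\bt=(\theta_1,\ldots,\theta_n)$ are the first $n$ terms of an independent sequence with distribution $G^*\ll G_0$. Put $z^*=dG^*/dG_0$, and write $\P^*$ and $\E^*$ for probability and expectation with respect to the data. When $f_0$ is positive, as in the normal case, $G^*$ can have any density on the sphere.

\subsection{Marginal likelihood}

We first bound the marginal likelihood from below, after discarding a few observations. The idea is that the branching probabilities can be prescribed, at a prior cost $e^{-o(n)}$, down to a level with almost $n$ cells. Below that level, the fluctuations of the tree average out along the rays until the observations have been separated.

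\begin{lemma}
\label{lem:lower}
Let $\gamma>0$. With $\P^*$-probability one, for all large $n$ there is a set $S$ with $|S|\le\gamma n$ and
\[
\LL(\bt_{S^c})\ge e^{-\gamma n}\prod_{i\notin S}z^*(\theta_i).
\]
\end{lemma}
\begin{proof}
In this proof the tree has its prior law and is independent of the data. Fix $\eta\in(0,1/6)$. The cells generate the Borel sets up to $F_0$-null sets. By martingale convergence and Lemma \ref{lem:geom}, we can choose a level $\ell$, a function $h>0$ that is constant on the cells of that level and has $\int h\,dF_0=1$, and a set $\Omega=\Omega_C$, such that
\begin{equation}
\label{eq:h}
\int|h1_\Omega-z^*\circ T|\,dF_0\le\eta^2/4.
\end{equation}
Choose integers $L=L_n$ and $M=M_n$ with
\[
K^L\asymp n/\log n,\qquad 2^{(d-1)M}\asymp n\log n.
\]
Then $L$, $M$ and $M-L$ are all positive and of order $\log n$ for large $n$.

\textit{Levels up to $L$.} Let $E_1$ be the event that $W_L\ge e^{-2\eta}h$ everywhere. Dirichlet distributions have full support, so $W_\ell\ge e^{-\eta}h$ with a fixed positive probability. By Stirling's formula, for $a\ge a_0$ and $0\le y\le1$, the density at $1+y$ of a gamma variable with shape $a$ and mean one is at least $c\sqrt a\,e^{-ay^2/2}$. Such a variable thus lies in $[1,1+t]$ with probability at least $c't$, uniformly in $a\ge a_0$ and $t\le1$. Writing a branching vector as normalised gamma variables, we see that all its components satisfy $KY\ge e^{-t}$ with probability at least $(c't)^K$. Impose this, with $t=\eta/L$, on the fewer than $K^L$ vectors that determine levels $\ell+1,\ldots,L$. We obtain
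\[
\P(E_1)\ge\exp\{-O(K^L\log L)\}=e^{-o(n)}.
\]

\textit{Levels from $L$ to $M$.} Define
\[
V_n(\theta)=\int_\Omega h(x)\frac{W_M(x)}{W_L(x)}\,\nu_\theta(dx),
\]
whose mean is $\int_\Omega h\,d\nu_\theta$. Let $q=(a_0+1)/(Ka_0+1)<1$. The values of $W_M/W_L$ at $x$ and $x'$ are independent unless $x'\in B_L(x)$. Otherwise, by \eqref{eq:second}, their product has mean at most $(Kq)^{j-L}$, where $j$ is the last level up to $M$ at which the points share a cell. By the definition of $\Omega$, uniformly in $\theta$,
\begin{align*}
\mathrm{Var}\,V_n(\theta)&\le C\|h\|_\infty^2\sum_{j=L}^M(Kq)^{j-L}2^{-j}\\
&\le C\|h\|_\infty^2(M+1)\max\left\{2^{-L},\ q^{M-L}\frac{2^{(d-1)M}}{K^L}\right\}.
\end{align*}
This tends to zero, because $2^{-L}$ and $q^{M-L}$ decay as powers of $n$ while $2^{(d-1)M}/K^L\asymp\log^2n$. Together with \eqref{eq:h}, it gives $\E\int|V_n-z^*|\,dG_0\le\eta^2/2$ for large $n$. The event $E_2=\{\int|V_n-z^*|\,dG_0\le\eta^2\}$ therefore has probability at least $1/2$, and it is independent of $E_1$. So $E=E_1\cap E_2$ has $\P(E)\ge e^{-o(n)}$, and on $E$ we have
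\begin{equation}
\label{eq:bad}
G^*\{\theta:V_n(\theta)<(1-\eta)z^*(\theta)\}\le\eta.
\end{equation}

\textit{Choice of $S$.} Let $\widetilde S$ be the set of indices $i$ such that either $V_n(\theta_i)<(1-\eta)z^*(\theta_i)$, or $|\theta_i-\theta_j|\le C2^{-M}$ for some $j<i$. It depends on both the tree and the data. A union of at most $n$ caps of radius $C2^{-M}$ has surface measure $O(1/\log n)$. Since $G^*\ll\sigma$, its $G^*$-probability is at most $\eta$ for large $n$, wherever the caps are placed. By \eqref{eq:bad}, for a fixed tree in $E$, the probability that $i\in\widetilde S$ given $\theta_1,\ldots,\theta_{i-1}$ is then at most $2\eta$. The Azuma--Hoeffding inequality gives $\P^*(|\widetilde S|>3\eta n)\le e^{-2\eta^2n}$.

By Fubini's theorem, Markov's inequality and the Borel--Cantelli lemma, for almost every data sequence and all large $n$, the trees in $E$ with $|\widetilde S|\le3\eta n$ have prior probability at least $\P(E)/2$. Hence there is a set $S$, depending only on the data, with $|S|\le3\eta n$ and
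\[
\P(E\cap\{\widetilde S=S\})\ge e^{-n\HH(3\eta)-o(n)}.
\]
The directions $\theta_i$, $i\notin S$, are more than $C2^{-M}$ apart. Points of $\Omega$ on their rays therefore lie in different cells of level $M$, and $p=p_M$ at such points. Restricting the integral that defines $\LL$ to them,
\[
\LL(\bt_{S^c})\ge\E\prod_{i\notin S}\int_\Omega W_M\,d\nu_{\theta_i}\ge e^{-n\HH(3\eta)-o(n)}\{e^{-2\eta}(1-\eta)\}^n\prod_{i\notin S}z^*(\theta_i).
\]
The result follows by taking $\eta$ small enough.
\end{proof}

\subsection{A sieve}

Strong consistency requires a finite set of distributions that approximates $G$ except with exponentially small probability. Here the same set must work after conditioning on the discarded observations, whatever their values. We construct it by subdividing cells until their mass is small, a device from adaptive approximation \citep{birman}, with a stopping rule that takes the conditioning points into account.

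\begin{lemma}
\label{lem:sieve}
Assume \eqref{eq:unif} and let $\eps\in(0,1)$. There is a constant $C_\eps$ with the following property. For every integer $N\ge1$ there is a nonrandom set $\NN$ of at most $e^{C_\eps N}$ distributions on the sphere such that, for all $0\le k\le\eps N$, almost surely,
\[
\P\left(\min_{H\in\NN}\|G-H\|>7\eps\ \Big|\ \Theta_1,\ldots,\Theta_k\right)\le2e^{-\eps^2N/2}.
\]
\end{lemma}
\begin{proof}
It suffices to prove the bound given $X_1,\ldots,X_k$. Let $b_B$ be the number of these points in $B$. The branching vectors are then independent, and that of $B$ is $\dir(a+b_{B^1},\ldots,a+b_{B^K})$ for some $a\ge a_0$. Represent it by independent $\ga(a+b_{B^i},1)$ variables divided by their sum. Choose $t>0$ with $(et)^{a_0}\le1/8$. By Chernoff's bound, each variable is less than $ta$ with probability at most $(et)^a\le1/8$. By Markov's inequality, their sum exceeds $8(Ka+b_B)$ with probability at most $1/8$. Hence, with probability at least $1/2$,
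\begin{equation}
\label{eq:success}
\min(Y_{B^1},Y_{B^2})\ge\frac{\kappa}{1+b_B},\qquad\kappa=\frac t{8\max(K,1/a_0)}.
\end{equation}

Explore the tree breadth first from the root. A visited cell $B$ is \textit{split} if $F(B)>(1+b_B)/N$, in which case its branching vector is revealed and its children are added to the cells to be visited. Otherwise $B$ is a \textit{leaf}. Call a split successful if \eqref{eq:success} holds. Given the past of the exploration, each split is successful with probability at least $1/2$.

A successful split produces two children of mass greater than $\kappa/N$. The cells of mass greater than $\kappa/N$ form a rooted tree. If $s$ of its vertices have at least two children, it contains $s+1$ disjoint cells. There are thus always fewer than $N/\kappa$ successful splits. Put $J=\lceil4N/\kappa\rceil$. If there are more than $J$ splits, fewer than $J/4$ of the first $J$ are successful. By comparison with a binomial variable, this has probability at most $e^{-J/8}\le e^{-N/2}$.

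Suppose that there are at most $J$ splits. The leaves then form a partition $\PP$ with at most $KJ$ cells. It is determined by recording whether each visited cell is split, so it belongs to a nonrandom family of at most $2^{KJ+1}$ partitions. The leaves with $b_B\ge1$ have total mass at most $2k/N\le2\eps$. The other leaves have mass at most $1/N$ each. Given the exploration, their subtrees are independent and have their prior laws. Choose $L$ by \eqref{eq:unif} so that $\E\|G^B-G^B_L\|\le\eps$ for all $B$. Since these norms are at most $2$, Hoeffding's inequality shows that
\[
\sum_{B\in\PP:\,b_B=0}F(B)\|G^B-G^B_L\|\le2\eps
\]
except with conditional probability at most $e^{-\eps^2N/2}$. In that case
\[
\Big\|G-\sum_{B\in\PP}F(B)G^B_L\Big\|\le6\eps.
\]
The last sum is a convex combination of the projections of $F_0(\cdot\mid R)$, where $R$ ranges over the at most $K^{L+1}J$ cells that lie $L$ levels below a leaf. The simplex of weights has an $\eps$-net in $\ell^1$ with at most $(3/\eps)^{K^{L+1}J}$ points. Let $\NN$ consist of the corresponding mixtures, for all partitions in the family. Then $\log|\NN|\le C_\eps N$, as required.
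\end{proof}

\subsection{Consistency}

We say that a measurable set $A$ of distributions is \textit{negligible} if there is $c>0$ such that, with $\P^*$-probability one, $\P(G\in A\mid\bt)\le e^{-cn}$ for all large $n$. Our main result is the following.

\begin{proposition}
\label{prop:main}
Let $G$ be a projected P\'olya tree on $\mathbb{S}^{d-1}$, $d\ge2$, with $\inf_m\alpha\rho(m)>0$, and let $a_*$ be given by \eqref{eq:astar}. Let the data come from any distribution $G^*\ll G_0$.
\begin{enumerate}
\item[(i)] The complement of every weak neighbourhood of $G^*$ is negligible.
\item[(ii)] Suppose that $\sum_m1/\rho(m)<\infty$, or that $F_0$ has log-concave marginals and $\liminf_m\alpha\rho(m)>a_*$. Then $G$ has a density almost surely, and $\{G:\|G-G^*\|>\eps\}$ is negligible for every $\eps>0$.
\item[(iii)] If $\alpha\rho(m)\le a_*$ for all large $m$, then $\P(\|G-G^*\|=2\mid\bt)=1$ for all $n$, with $\P^*$-probability one.
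\end{enumerate}
\end{proposition}
\begin{proof}
We begin with a criterion for $A$ to be negligible. Suppose that there are $c>0$ and $\gamma_0\in(0,1/2]$ such that, for all large $n$ and all $k\le\gamma_0n$, some test $\varphi$ based on $n-k$ observations, with values in $\{0,1\}$, satisfies
\begin{equation}
\label{eq:tests}
\E^*\varphi\le e^{-cn},\qquad \E\left\{1_A(G)\int(1-\varphi)\,dG^{n-k}\ \Big|\ \Theta_1,\ldots,\Theta_k\right\}\le e^{-cn}\quad\mbox{a.s.}
\end{equation}
Choose $\gamma\in(0,\gamma_0]$ with $\gamma+2\gamma/a_0+\HH(\gamma)\le c/4$. For $|S|\le\gamma n$ put
\[
\varphi_S=\varphi(\bt_{S^c}),\qquad D_S=\frac{\P(G\in A\mid\bt)\,\LL(\bt)}{\LL(\bt_S)\prod_{i\notin S}z^*(\theta_i)}.
\]
Under the model, $\LL(\bt)/\LL(\bt_S)$ is the conditional density of the directions outside $S$ given those in $S$. By exchangeability and \eqref{eq:tests},
\[
\E^*\{(1-\varphi_S)D_S\mid\bt_S\}\le\int(1-\varphi_S)\,\P(G\in A\mid\bt)\,\frac{\LL(\bt)}{\LL(\bt_S)}\prod_{i\notin S}G_0(d\theta_i)\le e^{-cn}.
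\]
Hence $\P^*(D_S>e^{-cn/2})\le2e^{-cn/2}$. There are at most $e^{cn/4}$ sets $S$ under consideration. By the Borel--Cantelli lemma, almost surely for all large $n$ we have $D_S\le e^{-cn/2}$ for all of them at once. For the set supplied by Lemma \ref{lem:lower}, inequality \eqref{eq:split} now gives
\[
\P(G\in A\mid\bt)\le D_S\,e^{2|S|/a_0}\binom n{|S|}\frac{\prod_{i\notin S}z^*(\theta_i)}{\LL(\bt_{S^c})}\le e^{-cn/2+n\{2\gamma/a_0+\HH(\gamma)+\gamma\}}\le e^{-cn/4}.
\]
So \eqref{eq:tests} implies that $A$ is negligible.

(i) The complement of a weak neighbourhood is covered by finitely many sets of the form $A=\{G:\int v\,dG\ge\int v\,dG^*+2\eps\}$, with $v$ continuous and $0\le v\le1$. Let $\varphi=1$ when the average of $v$ over the $n-k\ge n/2$ observations exceeds $\int v\,dG^*+\eps$. Hoeffding's inequality gives \eqref{eq:tests} with $c=\eps^2$ and $\gamma_0=1/2$.

(ii) Proposition \ref{prop:density} gives the density and \eqref{eq:unif}. It is enough to treat $A=\{G:\|G-G^*\|>18\eps\}$ for $\eps\in(0,1)$. Apply Lemma \ref{lem:sieve} with $N=\lfloor\eps^2n/(2C_\eps)\rfloor$, and choose $\gamma_0\le1/2$ so that $\gamma_0n\le\eps N$ for large $n$. For each $H\in\NN$ take a set $U_H$ with $H(U_H)-G^*(U_H)=\|H-G^*\|/2$. Let $\varphi=1$ when, for some $H$, the proportion of the $n-k$ observations in $U_H$ exceeds $G^*(U_H)+\eps$. Then
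\[
\E^*\varphi\le e^{C_\eps N-\eps^2n}\le e^{-\eps^2n/2}.
\]
If $G\in A$ and $\|G-H\|\le7\eps$, then $G(U_H)-G^*(U_H)\ge(11\eps-7\eps)/2=2\eps$, so that $\int(1-\varphi)\,dG^{n-k}\le e^{-\eps^2n}$. The conditional expectation in \eqref{eq:tests} is therefore at most $e^{-\eps^2n}+2e^{-\eps^2N/2}$. Since $N$ is of order $n$, \eqref{eq:tests} holds for some $c>0$.

(iii) By Proposition \ref{prop:singular}, the event $\|G-G^*\|=2$ has prior probability one. It then has posterior probability one for almost every $\bt$ under the marginal law. This law dominates $(G^*)^n$, because $\LL>0$ almost everywhere.
\end{proof}

The hypotheses of \citet[Proposition 1]{nieto} imply those of part (ii): summability of $\rho(m)^{-1/2}$ implies that of $1/\rho(m)$, and finite Kullback--Leibler divergence implies $G^*\ll G_0$. For the normal model that they use, we obtain a complete characterisation.

\begin{corollary}
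\label{cor:normal}
Let $F_0$ be normal with independent coordinates and let $\rho$ be positive and nondecreasing. The posterior is weakly consistent at every density on the sphere. It is consistent in total variation at every density if $\sup_m\alpha\rho(m)>a_*$, and at no density otherwise.
\end{corollary}
\begin{proof}
Normal densities are positive and log-concave. If $\sup_m\alpha\rho(m)>a_*$, then part (ii) of Proposition \ref{prop:main} applies by monotonicity. Otherwise part (iii) applies.
\end{proof}

For $\rho(m)=m^\delta$, this means that the density is recovered in $L^1$, or equivalently in Hellinger distance, for every $\alpha>0$ and $\delta>0$. For $\delta=0$ it is recovered exactly when $\alpha>a_*$. In these cases the posterior mean density also converges in $L^1$, by convexity of the norm.

Computations are carried out with finite trees. The next result shows that their depth may grow at any speed.

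\begin{corollary}
\label{cor:finite}
Parts (i) and (ii) of Proposition \ref{prop:main} remain true if the prior for sample size $n$ is the finite tree $G_{m_n}$, for any nonrandom sequence $m_n\to\infty$.
\end{corollary}
\begin{proof}
The finite tree is obtained by fixing all branching probabilities below level $m_n$ at $1/K$. We check that the estimates hold with the same constants. Lemma \ref{lem:split} with $M=m_n$ gives \eqref{eq:split}. In Lemma \ref{lem:lower}, the first $\ell$ levels are unchanged for large $n$, and the fixed branching probabilities satisfy both $KY\ge e^{-t}$ and the second moment bounds. In Lemma \ref{lem:sieve} they satisfy \eqref{eq:success}, and the same $L$ serves, since $\E\|G^B_j-G^B_L\|\le\E\|G^B-G^B_L\|$ for $j\ge L$ by Jensen's inequality. The proof of Proposition \ref{prop:main} uses only these bounds for each $n$ and the Borel--Cantelli lemma.
\end{proof}

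\section{Concluding remarks}
\label{sec:concl}

We have shown that the projected P\'olya tree needs no Kullback--Leibler condition for posterior consistency, and that its parameters need not grow with the level. With a normal centring measure and nondecreasing parameters, the posterior recovers every density exactly when the prior generates densities. This happens well outside Kraft's condition, because the projection averages the tree along rays. The value $\delta=1.1$ is covered for every product centring density.

Some questions are left open. When $\sum_m1/\rho(m)=\infty$, our proof of strong consistency uses log-concavity, and we do not know whether the conclusion holds for all centring densities. Parameters that decrease to $a_*$, or that cross it infinitely often, are covered only by the weak statement. Finally, we have not studied contraction rates, nor hyper-priors on $\alpha$ or on the centring measure.

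\end{document}
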